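# THE LABEL CODE SETS THE MINIMUM DELAY OF NOISY GRADIENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that can represent modular addition may still remain at chance for a long time, and changing the architecture or the optimiser changes how long. We determine the part of this delay that no such change removes. We work in the standard noisy-gradient model, where the budget of a run is its number of steps times the squared ratio of the gradient bound to the noise level. For every finite group of order $n$, presented through tokens and labels with no known structure, accuracy stays at chance up to budget $n^{3-\varepsilon}$. This holds at every depth and width, for every loss, and for optimisers with unlimited memory and computation. The exponent is optimal, and for addition modulo $p$ a method that queries one complex unit attains it. If the labels are supplied as roots of unity, the optimal exponent falls from 3 to 2. The usual lower-bound argument ends at budget $n^2$, where gradients begin to carry information about the table. We pass that point by expanding the posterior over token assignments and showing that this information cannot be used to align the next gradient.

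## 1 INTRODUCTION

A long plateau on a representable task can come from the parametrisation, from the optimiser, or from the task itself. Anonymous (2027) separate representability from optimisation in a holomorphic network trained on the target $\omega^{f(a,b)}$, where $\omega=e^{2\pi i/p}$. With learned input embeddings they derive an acquisition delay for an idealised gradient flow, and they find experimentally that changing the optimiser reverses its dependence on the activation degree. Their one-hot networks show long delays that this theory does not cover. Their results raise the question of whether any delay belongs to the task, so that every architecture and optimiser must pay it.

**The attribution problem.** The question needs a limit on gradient precision, because one exact gradient of a lookup table reveals all the data. We use the customary limit: per-example gradients are bounded and their average is perturbed by Gaussian noise (Abbe & Sandon, 2023; Abbe & Boix-Adserà, 2022). We place no other restriction on the learner.

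Lower bounds in this model usually compare training with a run that never sees the target. For a group table that comparison fails at budget $n^2$, since the mean of a random sign pattern over the table already fluctuates by $1/n$. Beyond that budget the learner acquires real information, and it might use it to choose a more informative gradient, then a better one still. This feedback is what feature learning could supply. We prove that it cannot start until the budget is almost $n$ times larger.

**Contributions.**

- **A delay common to all learners.** Every group table of order $n$ keeps every learner at chance up to budget $n^{3-\varepsilon}$ (Theorem 1, Corollary 2).
- **The exact exponent.** One non-adaptive query of budget $n^3\log^2 n$ suffices, so adaptivity saves no power of $n$. For modular addition a polynomial-time learner attains the same exponent (Theorem 3).
- **The effect of the label code.** With roots-of-unity labels the optimal exponent is 2, although both input embeddings must still be learned (Theorem 3).

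## 2 SETUP

**Tasks and encoding.** Let $G$ be a group of order $n$. Let $V_1,V_2,V_3$ be disjoint copies of $G$, for the two operands and the result. We call them *parts* and their elements *sites*. A *naming* $\sigma$ maps each part bijectively onto the set of names $[n]$. The table consists of the triples $(\sigma u,\sigma v,\sigma w)$ with $uv=w$. The naming is uniformly random and hidden. The learner may know $G$.

**Learners.** At step $t=1,\dots,T$ a learner chooses a *query* $g_t:[n]^3\to\mathbb R^P$ of Euclidean norm at most 1 at every triple. The choice may depend measurably on private randomness and all earlier answers. The answer is

$$
Y_t=\frac1{n^2}\sum_{uv=w}g_t(\sigma u,\sigma v,\sigma w)+\nu_t\xi_t, \tag{1}
$$

with independent $\xi_t\sim\mathcal N(0,I_P)$. The numbers $T$, $P$ and $\nu_t>0$ are arbitrary and fixed in advance. The *budget* is $B=\sum_t\nu_t^{-2}$. The learner finally outputs a predictor $\hat c:[n]^2\to[n]$, and $\mathrm{acc}$ is the fraction of the table that it labels correctly.

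For a network, $g_t(a,b,c)$ is the clipped and normalised gradient at the current weights on input $(a,b)$ with label $c$. Weight decay, momentum and adaptive scaling are all ways of processing the answers.

## 3 THE TWO PRINCIPAL THEOREMS

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. For every group of order $n\ge n_0$ and every learner with $B\le n^{3-\varepsilon}$, there is an event $\mathcal A$ such that*

$$
\Pr(\mathcal A)\ge1-n^{-\varepsilon/4},\qquad \mathbb E[\mathrm{acc}\,\mathbf 1_{\mathcal A}]\le\frac{1+6n^{-\varepsilon/5}}n .
$$

*(Proof: Section 4.)*

Call a training procedure *naming-invariant* if the law of its accuracy is the same for all $\sigma$. Networks with separate embedding tables for the two operands and the output have this property when the rows of each table are initialised independently and identically and trained by gradient descent or AdamW.

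**Corollary 2.** *Let a naming-invariant procedure train on a uniformly random set of $\rho n^2$ pairs. Suppose that each step clips the per-example gradients to norm $R$, averages them, and adds $\mathcal N(0,\nu^2I)$. If $n\ge n_0$ and*

$$
T\le\rho^2(\nu/R)^2\,n^{3-\varepsilon},
$$

*then for every fixed naming and every $x>0$, $\Pr(\mathrm{acc}>x/n)\le2/x+n^{-\varepsilon/4}$.*

*Proof.* Divide the gradient by $R$ and set it to zero off the training set. This gives a query with noise level $\rho\nu/R$. Apply Theorem 1, Markov's inequality and invariance. □

**Theorem 3.** *Each of (i)–(iii) holds with probability $1-o(1)$. Here $p$ is prime.*

- *(i) For every group, one query with $B=n^3\log^2n$ gives accuracy $1-o(1)$.*
- *(ii) For $\mathbb Z_p$, a polynomial-time learner with $B=p^3\log^{O(1)}p$ reaches accuracy 1. Its queries are rescaled gradients of one complex unit $\Re(x_ay_b\bar z_c)$.*
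- *(iii) For $\mathbb Z_p$ with the naming of the results known, a polynomial-time learner with $B=O(p^2\log^8p)$ reaches accuracy 1.*

*In setting (iii), every learner satisfies $\mathbb E\,\mathrm{acc}\le(1+2\sqrt B)/p$. (Proof: Appendix A.6.)*

Knowing the naming of the results is exactly what training on the target $\omega^{a+b}$ provides. That choice of target therefore saves a factor $p^{1-o(1)}$, which no architecture or optimiser can recover from one-hot labels.

## 4 THE POSTERIOR AND THE ALIGNMENT NORM

Throughout the proof $n$ is large, and $C$ denotes constants independent of $n$, the group and the learner. *Negligible* means $O(n^{-D})$ for every $D$, with the same uniformity. Put

$$
q=\lceil150/\varepsilon\rceil,\qquad\lambda=n^{3/(2q)}\le n^{\varepsilon/100},\qquad\kappa=n^{-\varepsilon/4},\qquad\delta=n^{-\varepsilon/5}.
$$

### 4.1 Exchanging two names

Define the centred table

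$$
K(u,v,w)=n^{-1/2}\big(\mathbf 1[uv=w]-1/n\big).
$$

Summing $K$ over any one argument gives 0, and summing $|K|$ gives at most $2n^{-1/2}$. For a function $h$ on $[n]^3$, put

$$
f_h(\sigma)=\sum_{u,v,w}K(u,v,w)h(\sigma u,\sigma v,\sigma w),\qquad F_h(u,a)=\sum_{v,w}K(u,v,w)h(a,\sigma v,\sigma w).
$$

Define $F_h$ on the other two parts in the same way. For a transposition $\tau=(u\;u')$ within one part, with $u=u'$ allowed,

$$
\partial_\tau f_h:=f_h(\sigma\tau)-f_h(\sigma)=F_h(u,\sigma u')+F_h(u',\sigma u)-F_h(u,\sigma u)-F_h(u',\sigma u'). \tag{2}
$$

The mean in (1) is $n^{-3/2}f_{g_t}(\sigma)$ plus a constant known to the learner. Subtract that constant, divide by $\nu_t$, and absorb $n^{-3/2}/\nu_t$ into $g_t$. The answers become

$$
y_t=f_{g_t}(\sigma)+\xi_t,\qquad\|g_t\|_\infty^2\le\eta_t:=n^{-3}\nu_t^{-2},\qquad\sum_t\eta_t\le n^{-\varepsilon}.
$$

Let $\mathcal F_t$ be generated by the private randomness and the first $t$ answers. The posterior is $\pi_t(\sigma)\propto\exp(-\frac12\sum_{i\le t}\|y_i-f_{g_i}(\sigma)\|^2)$. At time $t$ define two real functions on $[n]^3$,

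$$
r_\sigma=\sum_{i\le t}\langle y_i-f_{g_i}(\sigma),g_i\rangle,\qquad\gamma=\sum_{i\le t}\langle\xi_i',g_i\rangle,
$$

where the $\xi_i'$ are fresh standard Gaussians. Direct expansion gives

$$
r_{\sigma\tau}=r_\sigma-\mathbb E_\gamma[\gamma\,\partial_\tau f_\gamma],\qquad L_\tau:=\log\frac{\pi_t(\sigma\tau)}{\pi_t(\sigma)}=\partial_\tau f_{r_\sigma}-\tfrac12\mathbb E_\gamma(\partial_\tau f_\gamma)^2. \tag{3}
$$

In $\partial_\tau f_{r_\sigma}$ the function $r_\sigma$ is held fixed. We will show that every $L_\tau$ stays small, so the learner cannot tell whether two labels have been exchanged.

### 4.2 Measuring alignment

Identify each part with $\mathbb Z_n$ in an arbitrary way. The resulting addition of sites is only an indexing device. A *reader* on a part is a map $v\mapsto\sigma(v+s)$ with $s\in\mathbb Z_n$, or a constant map to $[n]$. For readers $\varphi,\psi$ and real $h$, form the matrix

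$$
M(v,w)=\sum_uK(u,v,w)\,h(\sigma u,\varphi(v),\psi(w)). \tag{4}
$$

Allowing any of the three arguments to be the summed one gives a family $\mathcal M$ of $12n^2$ matrices, each a function of $\sigma$. In powers and traces we replace such matrices by their symmetric dilations $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. Unmarked matrix norms are operator norms. Define the *alignment norm* $\|h\|_\sigma$ by

$$
m_\sigma(h)=\Big(24n^3\|h\|_\infty^{2q}+\sum_{M\in\mathcal M}\operatorname{tr}M^{2q}\Big)^{1/2q},\qquad\|h\|_\sigma=m_\sigma(h)+\max|F_h|.
$$

A bounded query matched to a character of the hidden group has norm at least of order $\sqrt n$. With $\xi$ a fresh standard Gaussian, define the accumulated alignment, a cutoff and a good event:

$$
Q_t^2=\sum_{i\le t}\mathbb E_\xi\|\langle\xi,g_i\rangle\|_\sigma^2,\qquad\chi_t=e^{-Q_t/\kappa},\qquad\mathcal G_t=\{Q_t\le\kappa\log^2n,\ \|r_\sigma\|_\sigma\le\delta\}.
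$$

A *sweep* is a family $\tau_v=(v\;\,v+s)$, where $s$ is fixed and $v$ runs over one part.

**Lemma 4.**

- *(i) $\Pr(Q_t\le\kappa\log^2n,\ \mathcal G_t^c)$ and $\mathbb E[\chi_t\mathbf 1_{\mathcal G_t^c}]$ are negligible.*
- *(ii) On $\mathcal G_t$, $\mathbb E_\gamma\|\gamma\|_\sigma^2\le\delta^2$ and $|L_\tau|\le5\delta$ for all $\tau$.*
- *(iii) Always $\chi_t(\sigma\tau)\le e\chi_t(\sigma)$. On $\mathcal G_t$, every sweep satisfies $\sum_v(\chi_t(\sigma\tau_v)-\chi_t(\sigma))^2\le\lambda^8\chi_t(\sigma)^2$.*

*(Proof: Appendix A.2.)*

The main estimate says that if past queries were poorly aligned, so is every function the learner can compute from their answers.

**Proposition 5.** *If $h$ is $\mathcal F_t$-measurable and $\|h\|_\infty\le1$, then*

$$
\big(\mathbb E[\chi_t\|h\|_\sigma^{2q}]\big)^{1/2q}\le C\lambda^{10}.
$$

*(Proof: Appendices A.3–A.5.)*

### 4.3 Proof of Theorem 1

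A Gaussian maximum over $n^3$ triples gives $(\mathbb E\|\langle\xi,g_{t+1}\rangle\|_\infty^4)^{1/2}\le C\eta_{t+1}\log n$. For each fixed $\xi$, apply Proposition 5 to $\langle\xi,g_{t+1}\rangle$ divided by its sup norm. Cauchy–Schwarz then gives

$$
\mathbb E[\chi_t(Q_{t+1}^2-Q_t^2)]\le C\lambda^{20}\eta_{t+1}\log n.
$$

If $Q_T>\kappa$, summing up to the first crossing of $\kappa$ shows that $\sum_t\chi_t(Q_{t+1}^2-Q_t^2)\ge\kappa^2/e$. Hence $\Pr(Q_T>\kappa)\le Cn^{-3\varepsilon/10}\log n$. By Lemma 4(i), the event $\mathcal A=\mathcal G_T$ has the stated probability.

Fix $uv=w$ and $w'\in V_3$, and let $\tau=(w\;w')$. Lemma 4(ii) gives $\mathbf 1_{\mathcal A}\le e^{5\delta}e^{L_\tau}$. Changing variables from $\sigma$ to $\sigma\tau$ under the posterior,

$$
\Pr\big(\mathcal A,\ \hat c(\sigma u,\sigma v)=\sigma w\big)\le e^{5\delta}\Pr\big(\hat c(\sigma u,\sigma v)=\sigma w'\big).
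$$

The right side averages to $e^{5\delta}/n\le(1+6\delta)/n$ over $w'$. Now average over $u,v$. □

## 5 RELATED WORK

**Grokking on group tables.** Power et al. (2022) reported delayed generalisation on these tasks. He et al. (2026a,b) describe how two-layer networks select Fourier modes and irreducible representations. Yarotsky et al. (2026) obtain the loss trajectory of complex multiplicative networks from vanishing initialisation. Like Anonymous (2027), they analyse particular dynamics. Mohamadi et al. (2024) use permutation symmetry to prove a sample lower bound for modular addition in the kernel regime. Theorem 1 allows arbitrary feature learning.

**Lower bounds for gradient methods.** The closest results are those of Shalev-Shwartz et al. (2017), Abbe & Sandon (2023) and Abbe & Boix-Adserà (2022). The noise model and the reduction to a random naming come from this line of work. Its arguments need the answers to be nearly independent of the target, which here fails beyond budget $n^2$. Simchowitz et al. (2018) and Dudeja & Hsu (2024) control adaptive learners for planted vectors in Gaussian noise. In a group table all Fourier components are determined by the same naming, so the other components cannot be treated as independent noise.

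**Tools.** We use exchangeable pairs as in Chatterjee (2007), with matrix trace moments as in Mackey et al. (2014). Lemma A.3 adapts the graph-sum bound of Mingo & Speicher (2012). Closing a hierarchy of observables by a crude estimate at high order follows the spirit of Ben Arous et al. (2020). The efficient learners are noisy power methods (Hardt & Price, 2014).

## 6 DISCUSSION

Under noisy gradients, a representable group table carries a delay that belongs to the task and its encoding. For modular addition the exponent is 3 with anonymous labels and 2 with roots-of-unity labels. Acquisition laws derived for phase targets therefore describe a polynomially easier problem than one-hot classification.

The theorem bounds the first time at which accuracy can rise, and it does not measure a gap between memorisation and generalisation. It does not cover noiseless training, minibatch noise alone, or tied embeddings. The threshold $n_0$ is large, so it gives no numerical prediction at $p=97$. The subpolynomial factor in the optimal budget remains open.

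## REFERENCES

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

E. Abbe and C. Sandon. Polynomial-time universality and limitations of deep learning. *Comm. Pure Appl. Math.*, 2023.

Anonymous. Representability decides whether grokking can occur. Submitted to *ICLR*, 2027.

G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.

S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.

J. He, L. Wang, S. Chen, and Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026a.

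J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.

L. Mackey, M. Jordan, R. Chen, B. Farrell, and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.

J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.

M. A. Mohamadi, Z. Li, L. Wu, and D. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. *ICML*, 2024.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

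J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## A PROOFS

### A.1 Stability of the alignment norm

For symmetric matrices $D_v$ and real $\alpha_v$, Cauchy–Schwarz gives

$$
\Big\|\sum_v\alpha_vD_v\Big\|\le\|\alpha\|_2\Big\|\sum_vD_v^2\Big\|^{1/2}. \tag{5}
$$

**Lemma A.1.** *Let $M$ be symmetric with $\|M\|\le n$. For $2\le j\le2q$, let $D_v^{(1)},\dots,D_v^{(j)}$ be symmetric with $\|D_v^{(l)}\|\le C$ and $\|\sum_v(D_v^{(l)})^2\|\le b_l^2$. If $i=i_1+\dots+i_j\le2q$, then*

$$
\sum_v\big|\operatorname{tr}(D_v^{(1)}M^{i_1}\cdots D_v^{(j)}M^{i_j})\big|\le C(\log n)^{j}\max_{l\ne l'}b_lb_{l'}\ \operatorname{tr}(I+|M|)^i .
$$

*Proof.* Split the spectrum of $|M|$ into $[0,1]$ and $O(\log n)$ dyadic intervals. Insert the corresponding projections next to each of the $j$ powers of $M$. In a given term, let $\Pi$ be the projection of the highest interval, with upper endpoint $2^a$, and let $D_v,D_v'$ be the factors on its two sides. The trace is at most $C2^{ai}\|D_v\Pi\|_F\|\Pi D_v'\|_F$ in absolute value. Summing over $v$ gives at most $C2^{ai}b_lb_{l'}\operatorname{rank}\Pi$. Finally, $2^{ai}\operatorname{rank}\Pi\le C\operatorname{tr}(I+|M|)^i$. □

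Let $\|h\|_\infty=1$ and $m=m_\sigma(h)$. Entries of (4) are at most $2n^{-1/2}$ in absolute value, so $\lambda\le m\le n$. The dilations have total dimension $24n^3$, and Hölder's inequality gives

$$
\sum_{M\in\mathcal M}\operatorname{tr}(I+|M|)^i\le C\lambda^{2q-i}m^i\qquad(0\le i\le2q). \tag{6}
$$

For a sweep and $M\in\mathcal M$, put $\Delta_v=M(\sigma\tau_v)-M(\sigma)$. We claim that

$$
\|\Delta_v\|\le C,\qquad\Big\|\sum_v\Delta_v^2\Big\|\le Cm^2. \tag{7}
$$

Write (4) as $M=\sum_uM_u(\sigma u)$, where $M_u(a)$ has entries $K(u,v,w)h(a,\varphi(v),\psi(w))$. The Schur test gives $\|M_u(a)\|\le2n^{-1/2}$. This proves (7) for a sweep of the summed part. A sweep of the row part changes nothing if $\varphi$ is constant. If $\varphi$ has offset $s_0$, then before dilation

$$
\Delta_v=\Pi_{v-s_0}(M^+-M)+\Pi_{v+s-s_0}(M^--M).
$$

Here $\Pi_y$ projects onto row $y$, and $M^\pm\in\mathcal M$ have row offsets $s_0\pm s$. Rows of these matrices have norm at most 2, and $\|M^\pm-M\|\le2m$. This gives (7). Columns are treated in the same way.

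**Lemma A.2.** *For every $h$ and every sweep,*

$$
\big|\|h\|_{\sigma\tau_v}-\|h\|_\sigma\big|\le C\lambda\|h\|_\infty,\qquad\sum_v\big(\|h\|_{\sigma\tau_v}-\|h\|_\sigma\big)^2\le\lambda^6\|h\|_\sigma^2.
$$

*Proof.* Take $\|h\|_\infty=1$. A transposition changes each $F_h(u,a)$ by at most $8n^{-1/2}$. Together with (7) and the triangle inequality for Schatten norms, this proves the first bound.

Write $m_v=m_{\sigma\tau_v}(h)$ and expand $m_v^{2q}-m^{2q}$ in the $\Delta_v$. By (5)–(7), the linear terms have $\ell_2$ norm in $v$ at most $C\lambda m^{2q}$. By Lemma A.1, the terms with $j\ge2$ factors $\Delta_v$ have $\ell_1$ norm at most

$$
C(\log n)^{2q}m^2\lambda^jm^{2q-j}\le C(\log n)^{2q}\lambda^2m^{2q}.
$$

The second bound follows from $|m_v-m|\le|m_v^{2q}-m^{2q}|/m^{2q-1}$. □

### A.2 Lemma 4

We use the Gaussian case of the tail bound for adapted matrix sequences (Tropp, 2011). Let $\zeta_j$ be standard Gaussians, each independent of the past, and let $A_j$ be predictable symmetric $d\times d$ matrices. Then

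$$
\Pr\Big(\Big\|\sum_j\zeta_jA_j\Big\|\ge x,\ \Big\|\sum_jA_j^2\Big\|\le y^2\Big)\le2d\,e^{-x^2/2y^2}. \tag{8}
$$

The norm $\|h\|_\sigma$ dominates each of the $O(n^3)$ quantities $|h(a,b,c)|$, $|F_h(u,a)|$ and $\|M\|$, and it is at most $C\lambda$ times their maximum. Condition on the true naming, at which $r_\sigma=\sum_i\langle\xi_i,g_i\rangle$. For $h=r_\sigma$, each of these quantities is the norm of a series as in (8), with variance parameter at most $Q_t^2$. Since $\delta/(\lambda\kappa)\ge n^{\varepsilon/25}$, the probability in (i) is negligible. The rest of (i) follows because $\chi_t\le e^{-\log^2n}$ when $Q_t>\kappa\log^2n$.

Applied to $\gamma$, (8) gives $\mathbb E_\gamma\|\gamma\|_\sigma^2\le C\lambda^2Q_t^2\log n$, which is at most $\delta^2$ on $\mathcal G_t$. Then (2) and (3) give $|L_\tau|\le4\delta+8\delta^2$, proving (ii).

Lemma A.2 and the triangle inequality in $L^2$ give

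$$
|Q_t(\sigma\tau)-Q_t(\sigma)|\le C\lambda n^{-\varepsilon/2}\sqrt{\log n}\le\kappa,\qquad\sum_v\big(Q_t(\sigma\tau_v)-Q_t(\sigma)\big)^2\le\lambda^6Q_t^2.
$$

These imply (iii). □

### A.3 Diagrams

Repeated exchanges of names produce sums of the following form. A *diagram* $\Gamma$ has finitely many of each of these objects.

- *Site variables*, each ranging over one part. They are grouped into *clusters*, and all variables of a cluster range over the same part.
- *Name variables*, ranging over $[n]$.
- *Cells* $e$, each with a weight $h_e:[n]^3\to\mathbb R$ and three *legs*, one in each part.

A leg is attached to a cluster and carries a site and a name. Its site is a variable of that cluster. Its name is a constant, a name variable, or $\sigma x$ for a variable $x$ of that cluster. In the last case we call $x$ *loaded*. One further leg, the *root leg*, belongs to no cell and is attached to a cluster $o$.

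For a function $\Phi$ of a site and a name, the value of the diagram is

$$
\Gamma[\Phi]=n^{\#\text{clusters}-\#\text{site variables}}\sum_{\text{sites}}\ \operatorname*{avg}_{\text{names}}\ \Phi(\text{root leg})\prod_eK(\text{sites of }e)\,h_e(\text{names of }e).
$$

Different variables may take equal values.

The *graph* of $\Gamma$ has the clusters and cells as nodes and the non-root legs as edges. It will always be connected. A *leaf* is a cluster other than $o$ with one variable $x$ and one leg, which carries $(x,\sigma x)$. For a cluster $z$, call $(\Gamma,z)$ *admissible* if every bridge of the graph satisfies one of two conditions:

- it separates $o$ from $z$;
- its side containing neither $o$ nor $z$ is a single leaf, or a single cell with two leaves.

Fix the name variables and the differences between the variables within each cluster. The normalisation of $\Gamma[\Phi]$ is exactly an average over these choices, and one free site per cluster remains. Let $A(u,v)$ be the remaining sum of the product over cells, with the root site equal to $u$ and a chosen variable of $z$ equal to $v$.

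**Lemma A.3.** *If $(\Gamma,z)$ is admissible, then $\|A\|\le\prod_e2\|h_e\|_\sigma$. For a cell with at most one leaf other than $z$, the factor may be replaced by $2m_\sigma(h_e)$.*

*Proof.* Regard the sum as a tensor network in which each cluster is a diagonal tensor. Sum out all leaves other than $z$. There are three kinds of cell.

- A cell with two such leaves becomes a multiplier on its third cluster, bounded by $\max|F_{h_e}|$. Absorb it into that cluster.
- A cell with one such leaf becomes a matrix (4), up to permutations of rows and columns.
- Any other cell is a three-way tensor. By the Schur test, each of its $n\times n^2$ flattenings has norm at most $2\|h_e\|_\infty$.

In the remaining graph every bridge separates $o$ from $z$. We order its nodes so that each has a wire from an earlier node and a wire to a later node. The indices $u$ and $v$ count as the first and last wires.

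Start with a path from $o$ to $z$, which contains all bridges. While edges remain unused, one of them meets the part already built. It lies on a cycle, so it extends to an ear that returns to that part. If the ear has distinct endpoints, insert its inner nodes in order between them. If it is closed, its endpoint is a cluster, because a cell already in use has at most one unused leg. Split that diagonal tensor into two consecutive copies joined by a wire. Give the incoming wires to the first copy and the outgoing wires to the second, and insert the ear between them.

Now $A$ is a product of flattenings of node tensors, each tensored with an identity. Every flattening has at least one index on each side. For a cluster, such a flattening has norm equal to the supremum of its multiplier. Multiplying the bounds proves the lemma. □

**Lemma A.4.** *Let $(\Gamma,z)$ be admissible. Either $(\Gamma,z')$ is admissible for some cluster $z'$ with a loaded variable, or $\Gamma[\Phi]=0$ for every $\Phi$ with $\sum_u\Phi(u,a)=0$ for all $a$.*

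*Proof.* Let $S$ be the side containing $z$ of the last bridge that separates $o$ from $z$. If there is no such bridge, let $S$ be the whole graph. Every bridge separating $o$ from $z$ separates $o$ from all of $S$. Hence $(\Gamma,z')$ is admissible for every cluster $z'$ in $S$.

Suppose that $S$ has no loaded variable, so no name depends on its site variables. Exactly one leg joins $S$ to the outside, namely the bridge or the root leg. Fix the site $u$ of that leg, and sum the product of the factors $K$ in $S$ over all other site variables in $S$. Call the result $W(u)$. The maps

$$
(u,v,w)\mapsto(aub^{-1},\,bvc^{-1},\,awc^{-1}),\qquad a,b,c\in G,
$$

preserve $K$ and act transitively on each part. Therefore $W$ is constant.

If the leg belongs to a cell in $S$, then $\sum_uW(u)=0$, so $W=0$. Otherwise $u$ is a variable in $S$ that occurs in exactly one further factor, either $K$ or $\Phi$. That factor sums to zero over $u$. □

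### A.4 Integration by parts under the posterior

Fix $t$ and drop it from $\chi_t$, $\pi_t$ and $\mathcal G_t$. For a family of functions $\Phi_\sigma(u,a)$, with $u$ in one part, define

$$
\mathcal D\Phi=\sup\Big|\sum_{u,v}A(u,v)\,(\Phi_{\sigma\tau_v}-\Phi_\sigma)(u,a_u)\Big|.
$$

The supremum is over sweeps, names $(a_u)$ and matrices with $\|A\|\le1$.

**Proposition A.5.** *Let each $\Phi_\sigma$ be $\mathcal F_t$-measurable, with $\sum_u\Phi_\sigma(u,a)=0$ for all $a$ and $|\Phi_\sigma|\le n^D\chi(\sigma)$ for a constant $D$. Let $h$ be $\mathcal F_t$-measurable with $\|h\|_\infty=1$, and let $a\in[n]$. Then, with $C$ depending only on $\varepsilon$ and $D$,*

$$
\Big|\mathbb E\sum_u\Phi_\sigma(u,\sigma u)\Big|\le C\,\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal D\Phi]+1, \tag{9}
$$

$$
\Big|\mathbb E\sum_u\Phi_\sigma(u,a)F_h(u,a)\Big|\le C\,\mathbb E[\mathbf 1_{\mathcal G}\,m_\sigma(h)\,\mathcal D\Phi]+1. \tag{10}
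$$

*Proof.* Both sums are admissible diagrams. In (9) there is one cluster $o=z$ and no cell. In (10) one cell of weight $h$ joins $o$ to two leaves, and $z$ is one of those leaves.

All further cells will have weight $r_\sigma$ or an independent copy of $\gamma$. Each copy is used by exactly two cells and is averaged out. A *term* is such a diagram times a constant and a power $n^{-j}$, with $j\ge0$. Its *order* is $j$ plus the number of cells of weight $r_\sigma$ or $\gamma$. Fix $k$ with $k\varepsilon/5\ge D+3$.

*One exchange.* Take an admissible term of order less than $k$. By Lemma A.4, either it vanishes or we may assume that $z$ contains a loaded variable $x$. Add a new variable $x'$ to $z$, which does not change the value. Put $\tau=(x\;x')$ and $\theta=\tanh(L_\tau/2)$.

The weight $\pi(\sigma)(1+\theta)$ is symmetric under $\sigma\leftrightarrow\sigma\tau$. Hence every function $J$ of the naming and the transcript satisfies

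$$
\mathbb EJ(\sigma)=\mathbb E[(1+\theta)J(\sigma\tau)-\theta J(\sigma)].
$$

Apply this to each summand of the diagram. Write $\Gamma^\tau$ for the diagram with its names and residual weights evaluated at $\sigma\tau$. With $\tau$ and $\theta$ understood inside the sums,

$$
\mathbb E\,\Gamma[\Phi_\sigma]=\mathbb E\big\{(1+\theta)\Gamma^\tau[\Phi_{\sigma\tau}-\Phi_\sigma]\big\}+\mathbb E\big\{(1+\theta)\Gamma^\tau[\Phi_\sigma]-\theta\,\Gamma[\Phi_\sigma]\big\}. \tag{11}
$$

Three exact substitutions express $\Gamma^\tau$ through diagrams at $\sigma$.

1. The name $\sigma\tau x$ is $\sigma x'$.
2. For every other loaded variable $y$ in the same part, and any function $\psi$,
$$
\psi(\sigma\tau y)=\psi(\sigma y)+\big(\mathbf 1[y=x]-\mathbf 1[y=x']\big)\big(\psi(\sigma x')-\psi(\sigma x)\big).
$$
An indicator identifies two variables. If they lie in different clusters, we merge the clusters and the normalisation is unchanged. If they lie in the same cluster, the term gains a factor $1/n$.
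3. By (2) and (3), each weight $r_{\sigma\tau}$ either becomes $r_\sigma$ or becomes a fresh $\gamma$. In the second case a new cell of the same weight, with two new leaves, is attached to $z$.

Set aside the first expectation in (11) as a *gradient term*. In the second, replace $\theta$ by its Taylor polynomial in $L_\tau$ of degree less than $k$, and set aside the error, which is at most $C|L_\tau|^k$. The polynomial has no constant term. By (2) and (3), each of its monomials attaches at least one new cell with two leaves to $z$.

*Admissibility is preserved.* Merging nodes creates no bridge. If an old bridge remains a bridge, all merged clusters lay on its side containing $z$, so it satisfies the same condition as before. The new cells and their leaves are cut off by bridges of the permitted kind.

*The expansion ends.* Repeat the exchange on every resulting term of order less than $k$. If the order does not increase, there are two possibilities. Either the number of clusters falls, or the only change is that $\sigma x$ becomes $\sigma x'$. In the second case $x'$ occurs only through its name, so we replace it by a name variable and the number of loaded variables falls. Thus no branch is infinite. Branching is finite and the rules do not depend on $n$, so the number and sizes of the terms are bounded in terms of $k$.

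*Estimating the terms.* We are left with terms of order at least $k$, Taylor errors and gradient terms. By Lemma 4(iii), each is at most $n^C\chi(1+\|r_\sigma\|_\infty)^C$ in absolute value. By (8), every fixed moment of $\|r_\sigma\|_\infty$ is polynomially bounded. Cauchy–Schwarz and Lemma 4(i) therefore make the contribution of $\mathcal G^c$ negligible.

On $\mathcal G$, apply Lemma A.3 with $x$ as the chosen variable of $z$. Once the differences within clusters are fixed, $\tau$ runs over a sweep, and any function of $\tau$ only rescales the columns of $A$. By Lemma 4(ii), each unit of order contributes at most $2\delta$. Terms of order at least $k$ and Taylor errors are therefore at most $Cn^{D+2}\delta^k=o(1)$.

Gradient terms are at most $C\,\mathcal D\Phi$ in (9). In (10) the first exchange destroys one leaf of the cell of weight $h$, so that cell contributes at most $2m_\sigma(h)$. □

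### A.5 Proposition 5

By homogeneity we may assume $\|h\|_\infty=1$. Write $m=m_\sigma(h)$.

*The matrices.* Let $\mathcal M_1\subset\mathcal M$ consist of the matrices summed over $V_1$. The other two subfamilies are treated identically. Put

$$
\Phi_\sigma(u,a)=\chi\sum_{M\in\mathcal M_1}\operatorname{tr}\big(M_u(a)M^{2q-1}\big).
$$

This satisfies the hypotheses of Proposition A.5 with $D$ depending only on $q$, and $\sum_u\Phi_\sigma(u,\sigma u)=\chi\sum_{\mathcal M_1}\operatorname{tr}M^{2q}$.

We bound $\mathcal D\Phi$ on $\mathcal G$. Fix a sweep, names $(a_u)$ and a matrix with $\|A\|\le1$. For each $M$ let $N_v=\sum_uA(u,v)M_u(a_u)$. Let $N_v'$ be the same sum with $M_u$ evaluated at $\sigma\tau_v$, and let $\chi_v'=\chi(\sigma\tau_v)$. Then

$$
\sum_vN_v^2\preceq\sum_uM_u(a_u)^2\preceq4I.
$$

Before dilation, $N_v'-N_v$ vanishes or is supported on two rows or two columns. Each row or column occurs for at most two values of $v$. Every slice of $|K|$ has norm at most $2n^{-1/2}$, and every column of $A$ has norm at most 1, so $\|N_v'-N_v\|_F\le Cn^{-1/2}$. It follows that

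$$
\Big\|\sum_vN_v'^{\,2}\Big\|\le C,\qquad\Big\|\sum_v\chi_v'(N_v'-N_v)\Big\|_F\le C\chi. \tag{12}
$$

The quantity inside $\mathcal D\Phi$ is the sum over $M$ and $v$ of

$$
\chi_v'\operatorname{tr}\big(N_v'[(M+\Delta_v)^{2q-1}-M^{2q-1}]\big)+\chi_v'\operatorname{tr}\big((N_v'-N_v)M^{2q-1}\big)+(\chi_v'-\chi)\operatorname{tr}\big(N_vM^{2q-1}\big).
$$

Expand the first summand and apply Lemma A.1 with (6), (7) and (12). Up to a factor $C\chi(\log n)^{2q}$, words with one $\Delta_v$ contribute $m\lambda^2m^{2q-2}$, and words with more contribute at most $m^2\lambda^3m^{2q-3}$. The second summand contributes at most $C\chi\lambda m^{2q-1}$, by (6) and (12). The third contributes at most $C\chi\lambda^5m^{2q-1}$, by (5), (6) and Lemma 4(iii).

Thus $\mathcal D\Phi\le C\chi\lambda^5m^{2q-1}$ on $\mathcal G$. Applying (9) to the three subfamilies gives

$$
\mathbb E[\chi m^{2q}]\le25n^3+C\lambda^5\,\mathbb E[\chi m^{2q-1}].
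$$

Since $\chi\le1$, Hölder's inequality yields $(\mathbb E[\chi m^{2q}])^{1/2q}\le C\lambda^5$.

*The functions $F_h$.* Fix $u_0,a_0$ and write $F=F_h(u_0,a_0)$. Take

$$
\Phi_\sigma(u,a)=\chi F^{2q-1}\big(\mathbf 1[u=u_0]-1/n\big).
$$

Since $\sum_uF_h(u,a_0)=0$, the sum in (10) with $a=a_0$ equals $\chi F^{2q}$. A transposition changes $F$ by at most $8n^{-1/2}$. With Lemma 4(iii), this gives $\mathcal D\Phi\le C\lambda^4\chi(1+|F|)^{2q-1}$ on $\mathcal G$. Hence

$$
\mathbb E[\chi F^{2q}]\le C\lambda^4\,\mathbb E[\chi m(1+|F|)^{2q-1}]+1.
$$

Hölder's inequality and the bound on $m$ give $(\mathbb E[\chi F^{2q}])^{1/2q}\le C\lambda^9$. Taking the maximum over the $3n^2$ choices of $(u_0,a_0)$ costs a factor at most $C\lambda$. □

### A.6 Theorem 3

*Part (i).* Query the coordinate vector $g(a,b,c)=e_{abc}$, and output the named table whose mean is closest to the answer. Tables differing on a fraction $\theta$ of pairs have means at squared distance $2\theta/n^2$. Such a table beats the true one with probability at most $e^{-\theta B/4n^2}$. There are at most $n^{3n}$ tables, so a union bound excludes all those with $\theta\ge16/\log n$.

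For the other parts put $\ell=\log p$. In the analysis we index tokens by their hidden residues, and a complex coordinate counts as two real ones.

*Decoding.* Suppose that for some $k\ne0$ and every $0\le j\le\log_2p$, the learner can evaluate $\omega^{2^jk(a+b-c)}$ to within $1/2$ on all triples. Then $c=a+b$ is the only label for which all these values lie within $1/2$ of 1. Indeed, for $d\ne0$ in $\mathbb Z_p$, some $2^jd/p$ is at distance at least $1/4$ from the integers.

*Part (iii).* Start with independent uniform phases $y_b$. Query $\omega^c\bar y_be_a$ at noise level $1/(p\ell^3)$, and let $x_a$ be the phase of coordinate $a$ of the answer. Then exchange the roles of the operands and repeat.

With $\mu=p^{-1}\sum_b\omega^b\bar y_b$, we have $x_a=\omega^a(\mu/|\mu|)\zeta_a$. The $\zeta_a$ are independent, each the phase of $\ell^3|\mu|$ plus a complex Gaussian. Their mean is real and at least $c_0\min(\ell^3|\mu|,1)$, for an absolute $c_0>0$. By Hoeffding's inequality, the next overlap satisfies

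$$
|\mu'|\ge c_0\min(\ell^3|\mu|,1)-\ell/\sqrt p
$$

except with negligible probability. Initially $|\mu|\ge1/(\ell\sqrt p)$ with probability $1-O(\ell^{-2})$, by the Berry–Esseen theorem in the plane. After $O(\ell)$ rounds the overlap is bounded below by a constant, and all $\zeta_a$ are $1+o(1)$. Two further rounds give $x_ay_b=\omega^{a+b}+o(1)$ uniformly. Repeat with each code $\omega^{2^jc}$ and decode. The budget is $O(\ell^2)\cdot p^2\ell^6$.

For the converse, exchanging two left-operand names moves each mean in (1) by at most $4/p$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation $2\sqrt B/p$. Exchanging a given name with a uniformly random one makes its correct label uniform. Hence $\mathbb E\,\mathrm{acc}\le1/p+2\sqrt B/p$.

*Part (ii).* Use noise level $p^{-3/2}\ell^{-7}$ throughout. Draw $z$ and $y$ with independent standard complex Gaussian entries, and normalise $y$ to length $\sqrt p$. Query $\ell^{-2}z_c\bar y_be_a$, and let $x$ be the answer normalised to length $\sqrt p$. Exchange the operands and repeat, keeping $z$ fixed.

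In orthonormal Fourier coordinates, the update before normalisation is proportional to $\hat z_j\overline{\hat y_j}$ plus an independent circular Gaussian error. With high probability all these errors are at most $\ell^{-4}$. By rotational symmetry, the Fourier phases of each iterate are independent and uniform given the moduli. Hoeffding's inequality then bounds all entries by $\ell$ with high probability, so the queries are valid. The learner stops if one is not.

Let $s_1>s_2$ be the two largest values of $|\hat z_j|$, with $s_1$ attained at $k$. The gap $s_1^2-s_2^2$ is a standard exponential variable. So, with high probability, $k\ne0$, $1\le s_1\le2\sqrt\ell$ and $s_1-s_2\ge1/\ell$. Also with high probability, the ratio $R=\|\hat y_{\ne k}\|/|\hat y_k|$ starts below $\ell\sqrt p$. While it remains there,

$$
R'\le\frac{s_2R+\ell^{-4}(1+R)}{s_1-\ell^{-4}(1+R)/\sqrt p}\le(1-\ell^{-2})R+2\ell^{-4}.
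$$

After $\ell^4$ rounds $R=O(\ell^{-2})$. Replace the entries of $x$ and $y$ by their phases.

Call a unimodular vector *$\theta$-close to $k$* if its root-mean-square distance from a unimodular multiple of $(\omega^{ka})_a$ is at most $\theta$. Both $x$ and $y$ are now $o(1)$-close to $k$. Update $z,x,y$ in turn to the phases of the answers to $x_ay_be_c$, $z_c\bar y_be_a$ and $z_c\bar x_ae_b$.

Suppose the two vectors in such a query are $\theta$-close to $k$. By Parseval's identity, $p$ times the answer is a multiple of the character, of modulus $1-O(\theta^2)$, up to a uniform error $O(\theta^2)+o(1)$. For a small absolute $\theta$, the three updated vectors are therefore $\theta/2$-close to $k$, and $x_ay_b\bar z_c$ is uniformly within $1/2$ of $\omega^{k(a+b-c)}$. Their entrywise squares are $\theta$-close to $2k$. Repeating $O(\ell)$ times supplies all the frequencies needed for decoding. The total budget is $O(p^3\ell^{18})$. □
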